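# EXECUTE AS YOU DENOISE: A CONSTANT-DEPTH EXACT VELOCITY CAN HAVE AN NC¹-HARD FLOW MAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a perfectly trained flow-matching model use its denoising steps for serial computation? We show that it can, without guidance, through the way it pairs seeds with images. (1) *Content*: for every layered program with at most $n$ bounded gates and depth $L$, we construct an image distribution whose exact velocity has constant depth. On all but an $O(1/n)$ fraction of Gaussian seeds, its flow runs the program reversibly on words read from the seed. The density ratio between this distribution and a fixed, program-independent one is $1\pm n^{-18}$. Pixel amplitudes span a range of $2^{O(L)}\mathrm{poly}(n)$. (2) *Adaptive compute*: at logarithmic depth, the construction gives binary images of polynomial dimension whose velocity is in $\mathsf{TC}^0$ and whose law can be sampled in $\mathsf{TC}^0$ to inverse-polynomial error. Yet no $\mathsf{TC}^0$ student approximates their flow map to mean squared error $1/20$ per pixel, unless $\mathsf{TC}^0=\mathsf{NC}^1$ nonuniformly. (3) *Timing*: at logarithmic depth, polynomially many Euler steps carry out the computation. The distributions are synthetic and the polynomials are large.

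## 1 INTRODUCTION

A flow-matching sampler calls one network many times, and it is natural to hope that these calls add up to a chain of thought. Anonymous (2027) find that pretrained image generators fail to execute Boolean programs, and that extra Euler steps do not help. They explain this through the training objective. An arbitrary iteration could keep intermediate results in its latent, but in their model the optimal velocity ignores an answer that one evaluation cannot access.

Other work points the same way. Liu (2025) shows that, in fixed dimension, diffusion with an exact $\mathsf{TC}^0$ score decides only $\mathsf{TC}^0$ problems. Diaz Chao et al. (2026) show that one exact score evaluation recovers a deterministic target.

**The coupling.** These results concern the law of the output. A deterministic sampler also defines a *flow map*, which says which image each seed becomes. Paired-noise experiments measure this map, inversion-based editing uses it, and consistency models are trained to reproduce it (Song et al., 2023). We ask: *if the exact velocity is shallow and the images are easy to sample, must the flow map be shallow too?*

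**Computing with an invisible tilt.** Bias $K$ fair signs by $\eta$. Their joint law moves by about $\eta\sqrt K$ in total variation, but a coupling that treats them separately flips about $\eta K$ of them. The first quantity can be tiny while the second is large. We make the flow realize such a coupling, and use the number of flips to store a value that later gates can read. Because the tilts are tiny, we can add them, one per gate, in the density. This keeps the exact velocity shallow however deep the program is.

**Contributions.**

- **Exact flows execute programs.** The flow map applies any layered reversible program of the form in Definition 1, at the cost of a constant amplitude ratio per layer (Theorem 1). If the seed is conditioned on one prompt-independent event, of exponentially small probability, the image displays the value of any prompted Boolean circuit (Corollary 1).
- **A barrier to distilling flow maps.** For ordinary Gaussian seeds, binary images and constant error per pixel, reproducing the flow map of a $\mathsf{TC}^0$ teacher can be $\mathsf{NC}^1$-hard, while matching its distribution is easy (Theorem 2).
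- **The standard sampler suffices.** For programs of logarithmic depth, Euler sampling with polynomially many steps performs the same computation (Proposition 1).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 SETUP

**Flow.** An image is $D=(a_is_i)_{i\le d}$, where the amplitudes $a_i>0$ are fixed and the signs $s\in\{\pm1\}^d$ have law $\mu$. With an independent $G\sim\mathcal N(0,I_d)$, put $X_\sigma=(1-\sigma)D+\sigma G$. The population minimizer of the flow-matching loss is
$$v_\sigma(y)=\mathbb E[G-D\mid X_\sigma=y]$$
(Lipman et al., 2023). Integrating it from a seed $G$ at $\sigma=1$ down to $\sigma=0$ gives the **flow map** $\Phi(G)$. It is defined almost surely and has the law of $D$ (Lemma 1).

**Circuits.** $\mathsf{TC}^0$ denotes threshold circuits of polynomial size and constant depth, the usual model of a fixed-depth network. $\mathsf{NC}^1$ denotes Boolean formulas of polynomial size. Both classes are nonuniform here. It is known that $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, and the inclusion is conjectured to be strict.

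**Definition 1.** *A **layout** is a set of at most $n$ wires. Wire $w$ has a layer $\ell(w)\in\{1,\dots,L\}$ and a modulus $p_w\in\{2,3,4,5\}$. One wire $o$ of modulus 2 is the output.*

*A **prompt** $A$ gives each wire at most nine parents in earlier layers, and a table $F_w$ from their values to $\{0,\dots,p_w-1\}$. It defines a permutation $x=T_A(c)$ of $\prod_w\mathbb Z_{p_w}$ by*
$$x_w=c_w+F_w\big(x_{\mathrm{parents}(w)}\big)\pmod{p_w}.\tag{1}$$
*The **null prompt** $A=0$ has all tables equal to zero.*

## 3 THE CONSTRUCTION

We make no attempt to optimize the parameters:
$$k=n^3,\quad B=n^9,\quad K=n^{70},\quad H=n^{41},\quad \eta=\frac{2B}{K}=2n^{-61},\quad J=n^{50}32^L.$$

**Wires.** Wire $w$ owns $K$ disjoint groups of $k$ *program pixels*, all of amplitude $32^{L-\ell(w)}$. Let $S_w$ count its groups whose signs multiply to $+1$. Put
$$W_w=2S_w-K,\qquad \mathrm{word}_w=\lfloor S_w/B\rfloor \bmod p_w,\qquad Y=(-1)^{\mathrm{word}_o}.$$
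These quantities depend only on signs, so they are defined for seeds as well as images.

**Display.** There are also $m$ disjoint triples of *display pixels*, of amplitude $a_0=J^{-4}$. Any $1\le m\le J^{10}$ is allowed. Write $g_\tau$ for the sign product of triple $\tau$.

There are at most $n^{74}$ program pixels, and their squared norm is at most $J^2/n$. When $m=J^{10}$, the display has squared norm $3J^2$ and so makes up almost the whole image.

**Image law.** Let $\mathrm{clip}$ truncate to $[-H,H]$. Define $\mu_A(s)=2^{-d}q(s)$, where
$$q=f\cdot\prod_{\tau=1}^m(1+Yg_\tau),\qquad f=1+\eta\sum_w F_w\big(\mathrm{word}_{\mathrm{parents}(w)}\big)\,\mathrm{clip}(W_w).\tag{2}$$
Thus every display triple has sign product $Y$. Each term of $f$ involves one gate, and no term composes two of them. Write $\Phi_A$ for the flow map of $\mu_A$.

## 4 THEORETICAL ANALYSIS

### 4.1 Content: what the flow computes

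**Theorem 1 (Exact flows execute programs).** *There is an absolute constant $C$ such that the following hold for all sufficiently large $n$, every layout, and every $1\le m\le J^{10}$.*

*(a) For every prompt, $|d\mu_A/d\mu_0-1|\le n^{-18}$. A constant-depth threshold circuit of size $\mathrm{poly}(d)$ samples $\mu_0$ exactly from fair bits.*

*(b) At every point and noise level, the velocity of $\mu_A$ is computed exactly by a constant-depth circuit of size $\mathrm{poly}(d)$ with sum, product, division and $\tanh$ gates of unbounded fan-in. If $L=O(\log n)$, it is computable in $\mathsf{TC}^0$ to polynomially many bits whenever $\|y\|$ and $1/\sigma$ are polynomially bounded.*

*(c) There is a set $\mathcal G$ of seeds such that, for every $G\in\mathcal G$ and every prompt $A$,*
$$\mathrm{word}\big(\Phi_A(G)\big)=T_A\big(\mathrm{word}(G)\big),$$
*and every display triple of $\Phi_A(G)$ has sign product $Y(\Phi_A(G))$. For every $c$,*
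$$\Pr\big(G\in\mathcal G\mid \mathrm{word}(G)=c\big)\ge1-C/n.$$

By (a), the mutual information between prompt and image is at most $n^{-18}$ under any prior on prompts. With Gaussian noise, the image alone therefore says almost nothing about the program. The computation appears when the image is compared with its seed, or when the seed's words are fixed.

**Corollary 1 (Executing any circuit).** *Take $n$ binary wires, one per layer, and $m=1$. The dimension is then polynomial and the amplitude range is $2^{O(n)}$. Let $A$ describe any Boolean circuit with $n$ gates of fan-in at most two, whose inputs are given as constant gates. Conditioned on $\mathrm{word}(G)=0$, the display of $\Phi_A(G)$ shows the circuit's value with probability at least $1-C/n$. A sample of $\mu_A$ shows it with probability $1/2+O(n^{-18})$.*

Indeed, $T_A(0)$ is the list of gate values, while $Y$ is nearly unbiased under $\mu_0$ by (6) below. Circuit evaluation is $\mathsf P$-complete (Ladner, 1975).

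**Corollary 2 (Nearly equal laws, distant maps).** *Take one wire, $F_o=1$ and $m=J^{10}$. Although $|d\mu_A/d\mu_0-1|\le n^{-18}$, we have*
$$\|\Phi_A(G)-\Phi_0(G)\|\ge\|\Phi_0(G)\|$$
*with probability at least $1-C/n$.*

The two images differ in every display triple, so their squared distance is at least $4J^2$.

### 4.2 Adaptive compute: who can reproduce it

Corollary 1 uses special seeds, whereas a distilled student is judged on Gaussian ones. The next theorem removes both the conditioning and the unequal amplitudes.

**Theorem 2 (Average-case hardness of the flow map).** *There are distributions $\nu_n$ on $\{\pm1\}^{d_n}$, with $d_n\le\mathrm{poly}(n)$ and flow maps $\Phi_n$, that have the following properties.*

*(a) The exact velocity of $\nu_n$ is in $\mathsf{TC}^0$ in the sense of Theorem 1(b). A $\mathsf{TC}^0$ circuit samples $\nu_n$ to total variation error $n^{-18}$.*

*(b) Suppose that a $\mathsf{TC}^0$ family $\Gamma_n$, reading each seed coordinate rounded to polynomially many bits, satisfies*
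$$\mathbb E_{G\sim\mathcal N(0,I)}\|\Gamma_n(G)-\Phi_n(G)\|^2\le d_n/20$$
*for all large $n$. Then $\mathsf{TC}^0=\mathsf{NC}^1$. The same conclusion follows if $\Gamma_n$ only predicts the display bit $Y(\Phi_n(G))$ with probability at least $\frac12+n^{-1/2}$.*

The student may know the distribution completely and may have any polynomial width. It may also contain any constant number of rounds of calls to the teacher. So, if $\mathsf{TC}^0\ne\mathsf{NC}^1$, a fixed-depth generator can match this teacher's distribution, which is the goal of Yin et al. (2024), but cannot match its trajectories' endpoints, which is the goal of consistency distillation.

### 4.3 Timing: how many steps suffice

**Proposition 1 (Euler sampling).** *Suppose $L\le c_0\log n$. There is $C_0=C_0(c_0)$ such that the following holds for large $n$, every prompt $A$, and every grid from $\sigma=1$ to $0$ with mesh at most $n^{-C_0}$. With probability $1-O(1/n)$, the Euler output has words $x=T_A(\mathrm{word}(G))$, and all its display triples have sign product $(-1)^{x_o}$.*

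## 5 CONCLUSION

Exact minimization of the flow-matching loss does not stop a sampler from using its latent as working memory. A shallow exact velocity can execute a layered program while the image law barely depends on it. This is consistent with the zero-accessibility theorem of Anonymous (2027), and it does not improve answer accuracy from ordinary Gaussian noise. It does show that the simplicity of an image distribution and of its velocity is not enough to guarantee a shallow flow map, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

At polynomial amplitude range our programs have logarithmic depth. We leave open whether polynomial depth is possible in that range.

## A RELATED WORK

### A.1 Serial computation in diffusion

Liu (2025) and Liu et al. (2025) bound what can be decided from the output of a well-trained shallow model. Liu (2025) also simulates Turing machines, using a field that need not be a score. Our field is the exact velocity of a distribution, the dimension grows, and the hard object is the coupling.

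Xun and Price (2026) and Kou and Wang (2026) prove query and round lower bounds for sampling from approximate score oracles. Anari et al. (2025) give a sampler with $\widetilde O(\sqrt d)$ rounds. Theorem 2 has no oracle or hidden parameter, and its sampling problem is easy. Empirically, Asiimwe et al. (2026) observe denoising-like computation across the layers of one-step generators.

### A.2 Flow maps and borrowed ideas

Up to reparametrization, $\Phi$ is the heat-flow map of Kim and Milman (2012). It need not be an optimal transport (Lavenant and Santambrogio, 2022).

Several of our ingredients are known:

- Separated scales produce triangular, coarse-to-fine behaviour (Carlier et al., 2010; Dieleman, 2024).
- A triangular bijection can be shallow in one direction and serial in the other (Håstad, 1987; Papamakarios et al., 2017).
- Anari et al. (2025) note the gap between $\eta K$ and $\eta\sqrt K$ as an inefficiency of coordinatewise coupling.
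- Encoding a bit as a sign product follows Anonymous (2027).
- Theorem 2 uses the group programs of Barrington (1989) and the randomization of Kilian (1988).

The new step is to realize the permutation (1), on typical seeds, as the exact flow of the additive density (2).

## B THEORETICAL ANALYSIS AND PROOFS

Throughout, $n$ is sufficiently large and $\Lambda=\ln n$.

### B.1 The flow in sign coordinates

Put $r=(1-\sigma)/\sigma$ and $z=y/\sigma$. Since $v_\sigma(y)=(y-\mathbb E[D\mid X_\sigma=y])/\sigma$, the flow is
$$\frac{dz}{dr}=\widehat D(z,r):=\mathbb E[D\mid rD+G=z],\qquad z(0)=G.$$

The *local time* of pixel $i$ is $\rho=ra_i$, and a dot denotes differentiation in local time. Let $h_i=\tanh(\rho z_i)$. Let $\langle\cdot\rangle$ be expectation over independent signs with means $h_i$. For a function $q$ of the signs, put $\partial_iq=\frac12(q|_{s_i=1}-q|_{s_i=-1})$.

If $\mu=2^{-d}q$, the posterior of $s$ is this product law reweighted by $q$. Therefore
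$$\dot z_i=\frac{\langle s_iq\rangle}{\langle q\rangle}=h_i+(1-h_i^2)\kappa_i,\qquad \kappa_i=\frac{\langle\partial_iq\rangle}{\langle q\rangle}.\tag{3}$$
In particular, $|\dot z_i|\le1$.

**Lemma 1 (Signs freeze).** *For any $\mu$, the state $z(r)$ has the law of $rD+G$. For $\rho_*\ge4$,*
$$\Pr\big(|z_i|<\rho/2\text{ for some }\rho\ge\rho_*\big)\le\sum_{j\ge0}\exp\Big(-\tfrac12\big(\tfrac{\rho_*+j}{2}-2\big)^2\Big).\tag{4}$$
*Almost surely, the signs of $z(r)$ are eventually a constant vector $s^\infty$. This vector has law $\mu$, and $\Phi(G)=(a_is_i^\infty)_i$.*

*Proof.* The field $\widehat D$ is bounded, smooth, and Lipschitz in $z$ on bounded time intervals. The law of $rD+G$ solves its continuity equation, so uniqueness gives the first claim.

At local time $\rho_*+j$, the probability that $|z_i|<\rho/2+2$ is at most the $j$th term of (4). If this happens at none of these times, then $|\dot z_i|\le1$ gives $|z_i|\ge\rho/2$ in between. This proves (4).

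Letting $\rho_*\to\infty$ shows that the signs freeze almost surely. Their limit has law $\mu$ because $\mathrm{sign}(rD+G)\to s$. Since $\mu(s^\infty)>0$ and $\rho|z_i|\to\infty$ for each $i$, the posterior concentrates on $s^\infty$. Hence $y=z/(1+r)$ tends to $(a_is_i^\infty)_i$. ∎

**Lemma 2 (Barrier).** *Let a scalar path satisfy $|\dot z-\tanh(\rho z)|\le\kappa\le1/4$ on an interval.*

*(a) If $|z|\ge2\kappa$ at some time $\rho\ge2$, then on the rest of the interval its sign is constant and $\frac{d}{d\rho}|z|\ge\frac13\min(\rho|z|,1)$.*

*(b) If the interval starts at $0$ and $|z(0)|\ge4\kappa$, its sign never changes.*

*Proof.* For $u\ge0$ we have $\tanh u\ge\frac23\min(u,1)$. So $\rho|z|\ge4\kappa$ implies $\tanh(\rho|z|)\ge2\kappa$, and then $\frac d{d\rho}|z|\ge\frac12\tanh(\rho|z|)$. This proves (a). In (b), $|z|$ loses at most $2\kappa$ on $[0,2]$, after which (a) applies. ∎

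### B.2 Content: Theorem 1

**Proof of (a).** Under uniform signs, $W_w$ is symmetric and independent of the parents of $w$. So $f$ has mean one. The display factor has mean one given the program signs. Moreover,
$$|f-1|\le4\eta nH=8n^{-19}.\tag{5}$$
Thus $\mu_A$ is a probability law and $d\mu_A/d\mu_0=f$.

To sample $\mu_0$, draw the program signs and two signs of each triple uniformly. Compute $Y$ by parities and a count, and use it to set each third sign. ∎

**Proof of (b).** Under $\langle\cdot\rangle$, the sign products of the groups are independent, with means $\bar g=\prod_ih_i$. The law of $S_w$ is the coefficient list of
$$t\mapsto\prod_{\text{groups of }w}\Big(\frac{1-\bar g}2+\frac{1+\bar g}2\,t\Big).$$
That list is a fixed linear function of the values at $t=0,\dots,K$.

Averaging over the display turns its factor into
$$R(Y)=\prod_\tau\Big(1+Y\prod_{i\in\tau}h_i\Big).$$
Each term of $fR(Y)$ depends on the counts of at most eleven independent wires. So $\langle q\rangle$ is a polynomially long sum of products of the quantities just computed. Setting $h_i=\pm1$ gives $\langle\partial_iq\rangle$, and (3) gives the velocity.

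For the Boolean statement, all the $\rho z_i$ are polynomially bounded. Approximate each $e^{2\rho z_i}$ to relative error $2^{-\mathrm{poly}(n)}$ by a Taylor polynomial. This changes every posterior probability by a factor $1+O(d\,2^{-\mathrm{poly}(n)})$. The rest is a constant number of layers of exact rational arithmetic. Iterated addition, iterated multiplication and division of integers are in $\mathsf{TC}^0$ (Hesse et al., 2002). ∎

For (c), we use three local times:
$$\rho_0=\sqrt{2\Lambda},\qquad \rho_1=4\sqrt\Lambda,\qquad \rho_2=32\rho_0>45\sqrt\Lambda.$$
A wire is invisible until $\rho_0$, is written by $\rho_1$, and is readable from $\rho_2$ onward. When one layer reaches $\rho_2$, the next reaches $\rho_0$.

**Reference flows.** For a pixel $i$, let $P_i$ be the product of $h_j$ over the other pixels of its group. For $F\in\{0,\dots,4\}$, consider the unit-amplitude law $2^{-k}(1+\eta F\prod_is_i)$ on one group. Let $z^F(\rho)$ be its exact flow, started from the group's seed. For this flow,
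$$\kappa_i=\frac{\eta FP_i}{1+\eta Fh_iP_i}=\eta FP_i+O(\eta^2),\qquad|\kappa_i|\le5\eta.$$
Call the group *$F$-exceptional* if $\min_i|z_i^F(\rho_1)|<11\eta$. Let $S_w^F$ count the groups of $w$ whose limiting signs under $z^F$ multiply to $+1$.

**Lemma 3 (Good wires).** *With probability $1-O(n^{-2})$, the seed of wire $w$ satisfies all of the following.*

1. *Every group has at least $n/2$ coordinates with $|G_i|\le n^{-2}$.*
2. *The function $U(\rho)=\sum_{\text{groups}}\prod_i\tanh(\rho z_i^0(\rho))$ satisfies $|U|\le H/4$ on $[0,\rho_1]$.*
3. *For every $F$, at most $B/n^2$ groups are $F$-exceptional.*
4. *For every $F$, $|S_w^F-S_w(G)-BF|\le B/n^2$.*
5. *The distance from $S_w(G)$ to $B\mathbb Z$ exceeds $2B/n^2$.*

*In addition, for every $u\in\mathbb Z_{p_w}$,*
$$\Pr(\mathrm{word}_w(G)=u)=1/p_w+O(n^{-26}).\tag{6}$$

*Proof.* (1) A group has at least $0.7n$ such coordinates in expectation. Apply Chernoff's bound and a union bound over the groups.

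(2) We have $U(0)=0$. The derivative $\dot U$ is a sum of $K$ independent terms. Each is centred, because it changes sign when one seed coordinate is negated. Each is bounded by $\sum_i(|G_i|+2\rho)$. Hence
$$\mathbb E\sup|U|\le\int_0^{\rho_1}\sqrt K\,k(1+2\rho)\,d\rho=O(n^{38}\Lambda).$$
Apply Markov's inequality.

(3) By Lemma 1, the density of $z_i^F(\rho_1)$ on $[-1,1]$ is at most $e^{-(\rho_1-1)^2/2}\le n^{-7}$. The expected number of exceptional groups is therefore at most $22\eta kKn^{-7}=44Bn^{-4}$. Apply Markov's inequality.

(4) The difference $S_w^F-S_w(G)$ is a sum of $K$ independent variables in $\{-1,0,1\}$. By Lemma 1 each has mean $\eta F/2$, so the sum has mean $BF$. By Lemma 2(b), a variable vanishes unless its group has a coordinate with $|G_i|<20\eta$. That event has probability at most $16k\eta$. The variance of the sum is thus at most $32Bn^3$, and Chebyshev's inequality gives failure probability at most $32n^{-2}$.

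(5) The law of $S_w(G)$ is binomial, hence unimodal with largest atom $O(K^{-1/2})$. So each residue modulo any integer $Q$ has probability $1/Q+O(K^{-1/2})$. Take $Q=B$ for item 5 and $Q=Bp_w$ for (6). ∎

**Proof of (c).** Let $\mathcal G$ be the set of seeds that meet three conditions:

- Every wire satisfies items 1–5 of Lemma 3.
- The display satisfies $\sum_\tau\prod_{i\in\tau}(|G_i|+1)\le nm$.
- For every prompt, no program pixel vanishes at any $r\ge n$, and the flow converges as in Lemma 1 to a point in the support of $\mu_A$.

Condition on $\mathrm{word}(G)=c$. The wires remain independent, and by (6) each is conditioned on an event of probability at least $1/6$. So the first condition fails with probability $O(1/n)$. The second is independent of $c$, and fails with probability at most $8/n$ by Markov's inequality.

Program amplitudes are at least one, and there are $e^{O(n\log n)}$ prompts. By (4), the third condition fails with conditional probability at most
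$$6^n\,e^{O(n\log n)}\,n^{74}e^{-n^2/9}.$$
This proves the probability bound.

Now fix $G\in\mathcal G$ and a prompt. Put $c=\mathrm{word}(G)$ and $x=T_A(c)$. By the third condition, it suffices to show that $z$ has words $x$ at $r=n$. The following four steps concern $r\le n$ and use only the first two conditions.

**Step 1: The display is negligible.** A display pixel has $|z_i|\le|G_i|+1$, so $|h_i|\le na_0(|G_i|+1)$. Hence
$$\sum_\tau\prod_{i\in\tau}|h_i|\le n^4a_0^3m\le n^{-96},$$
and $R(\pm1)=1+O(n^{-96})$. Together with (5), this gives, for every program pixel,
$$\kappa_i=\big(1+O(n^{-19})\big)\langle\partial_if\rangle+O(n^{-96}),\qquad|\kappa_i|\le n^{-18}.\tag{7}$$

**Step 2: A wire is invisible until $\rho_0$.** Let $|G_i|\le n^{-2}$ and $\rho\le\rho_0$. By (3) and (7), $|\dot z_i|\le\rho|z_i|+n^{-18}$. Grönwall's inequality gives
$$|z_i|\le(n^{-2}+\rho_0n^{-18})\,e^{\rho_0^2/2}\le2/n,$$
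so $|h_i|\le1/2$. By item 1 of Lemma 3, every pixel $j$ of the wire satisfies
$$|P_j|\le2^{1-n/2}\qquad(\rho\le\rho_0).\tag{8}$$

The function $\langle\mathrm{clip}(W_w)\rangle$ is multilinear in the group means $\bar g$. It vanishes when they all vanish, and its partial derivatives lie in $[0,1]$. Consequently,
$$|\langle\mathrm{clip}(W_w)\rangle|\le K2^{1-n/2}\qquad(\rho\le\rho_0).\tag{9}$$

**Step 3: Until $\rho_2$, a wire feels only its own gate.** Let pixel $i$ belong to wire $w$. Independence under $\langle\cdot\rangle$ gives
$$\langle\partial_if\rangle=\eta\langle F_w\rangle\beta_iP_i+\eta\sum_{w':\,w\in\mathrm{parents}(w')}\langle\partial_iF_{w'}\rangle\,\langle\mathrm{clip}(W_{w'})\rangle.$$
Here
$$\beta_i=\tfrac12\big\langle\mathrm{clip}(W'+1)-\mathrm{clip}(W'-1)\big\rangle\in[0,1],$$
where $W'$ sums the sign products of the other groups of $w$.

While $w$ has local time at most $\rho_2$, each child $w'$ has local time at most $\rho_0$. By (9), the sum over children is exponentially small. Thus
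$$\kappa_i=\eta\langle F_w\rangle\beta_iP_i+O(\eta n^{-19}),\qquad|\kappa_i|\le5\eta\qquad(\rho\le\rho_2).\tag{10}$$

Next we show that clipping has almost no effect until $\rho_1$. Since $\dot z_i^0=\tanh(\rho z_i^0)$, the bound (10) and Grönwall's inequality give $|z_i-z_i^0|\le5\eta\rho_1n^8$ on $[0,\rho_1]$. Hence
$$|\langle W_w\rangle-U|\le Kk\rho_1\cdot5\eta\rho_1n^8=160\Lambda n^{20}\le H/4.$$
By item 2, $|\langle W_w\rangle|\le H/2$. Hoeffding's inequality, with $H^2/K=n^{12}$, now gives
$$1-\beta_i\le\big\langle\mathbf 1\{|W'|>H-1\}\big\rangle\le e^{-n}\qquad(\rho\le\rho_1).\tag{11}$$

**Step 4: Induction over the layers.** For wire $w$, put $F=F_w(x_{\mathrm{parents}(w)})$. Call a pixel of $w$ *regular* if its group is not $F$-exceptional. We claim that from local time $\rho_2$ until $r=n$:

- every regular pixel has $\rho|z_i|\ge360\Lambda$;
- every sign pattern that agrees with $z$ on the regular pixels has $\mathrm{word}_w=x_w$.

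The claim implies that, during this period,
$$\big\langle\mathbf 1\{\mathrm{word}_w\ne x_w\}\big\rangle\le n^{73}\cdot n^{-720}.$$

Assume the claim for the parents of $w$. Once $w$ reaches local time $\rho_0$, they have reached $\rho_2$, so $\langle F_w\rangle=F+O(n^{-600})$. Before that time, $P_i$ is exponentially small by (8). In both cases, (10) and (11) give
$$\dot z_i=h_i+\eta F(1-h_i^2)P_i+O(\eta n^{-19})\qquad(\rho\le\rho_1).\tag{12}$$

The reference flow $z^F$ also satisfies (12), from the same seed. The explicit part of the right side involves only one group. Its Lipschitz constant in the maximum norm is at most $\rho(1+4\eta(k+1))\le2\rho$. Therefore, in every group,
$$\|z(\rho_1)-z^F(\rho_1)\|_\infty\le O(\eta n^{-19})\,\rho_1e^{\rho_1^2}=O(\eta\rho_1n^{-3})\le\eta.$$

At time $\rho_1$, a regular pixel thus has $|z_i|\ge10\eta$ and the same sign as $z_i^F$. By Lemma 2(a) with $\kappa=5\eta$, the reference pixel keeps that sign forever, and the true pixel keeps it until $\rho_2$.

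The same lemma shows that $\ln|z_i|$ grows at rate at least $\rho/3$ while $\rho|z_i|<1$. Between $\rho_1$ and $20\sqrt\Lambda$, this rate integrates to $64\Lambda$. Since $10\eta>n^{-61}$, we must have $\rho|z_i|\ge1$ by time $20\sqrt\Lambda$. After that, $|z_i|$ grows at rate at least $1/3$, so $|z_i(\rho_2)|\ge8\sqrt\Lambda$. From $\rho_2$ onward, Lemma 2(a) with $\kappa=n^{-18}$ keeps $|z_i|$ increasing. This proves the first part of the claim.

Now take any pattern that agrees with $z$ on the regular pixels. By item 3, its count is within $B/n^2$ of $S_w^F$. By item 4, it is then within $2B/n^2$ of $S_w(G)+BF$. By item 5, its word is
$$\lfloor S_w(G)/B\rfloor+F\equiv c_w+F\equiv x_w\pmod{p_w}.$$
This completes the induction. At $r=n$ every wire has passed $\rho_2$, so $z$ has words $x$. ∎

### B.3 Adaptive compute: Theorem 2

We use the following form of Barrington's theorem (1989). For every language in $\mathsf{NC}^1$ and every $\gamma\neq e$ in the alternating group $\mathfrak A_5$, there is a polynomially long sequence of elements of $\mathfrak A_5$, each determined by one input bit, whose product is $\gamma$ on accepted inputs and $e$ otherwise.

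The obstacle is that (1) adds a random word to every intermediate value. We choose the gates so that these additions become factors in a group product.

**Step 1: The program.** Let $V\cong\mathbb Z_2^2$ be the Klein subgroup of $\mathfrak A_4$. Let $\alpha=(123)$ and $\beta=(12345)$. We have $\mathfrak A_4=V\langle\alpha\rangle$, and $\mathfrak A_4\cap\langle\beta\rangle$ is trivial. So every element of $\mathfrak A_5$ is uniquely of the form
$$v\alpha^i\beta^j,\qquad v\in V,\quad i\in\mathbb Z_3,\quad j\in\mathbb Z_5.$$
Four wires, of moduli $2,2,3,5$, therefore encode one element.

Take the largest complete binary tree with at most $n/4$ nodes. It has $M=\Theta(n)$ leaves. Give each node four such wires, and give each level two layers, starting from the leaves.

Consider a node with seed words $(v',i',j')$. Let $v\alpha^i\beta^j$ be the product of its children's elements, or $e$ at a leaf. Its gates are as follows.

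- In the first layer, the $\mathbb Z_3$ wire adds $i$ and the $\mathbb Z_5$ wire adds $j$.
- In the second layer, the two binary wires add $\alpha^{i'}v\alpha^{-i'}\in V$. They obtain $i'$ by subtracting $i$ from the value of the $\mathbb Z_3$ wire.

Each gate has at most nine parents. The node's element becomes
$$v'(\alpha^{i'}v\alpha^{-i'})\,\alpha^{i'+i}\beta^{j+j'}=(v'\alpha^{i'})\,(v\alpha^i\beta^j)\,\beta^{j'}.$$
Unrolling the tree, the root element is
$$\Pi=t_0\,u_1\,t_1\,u_2\cdots u_M\,t_M.\tag{13}$$
Here $u_1,\dots,u_M$ are the elements encoded by the leaves' seed words, and $t_0,\dots,t_M$ depend only on the seed words of internal nodes.

Let $o$ be a binary wire of the root, and take $m=J^{10}$. On $\mathcal G$, the display bit equals $\chi(\Pi)$ for a fixed balanced function $\chi:\mathfrak A_5\to\{\pm1\}$.

**Step 2: Binary images.** Every amplitude is $ba_0$ for some integer $b$. Replace such a pixel by $b^2$ identical pixels of amplitude $a_0$. This embeds the image space isometrically. The normalized sums of the copies follow the original flow, and the orthogonal part of $z$ stays constant. Rescaling the image by $1/a_0$ only reparametrizes $r$.

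The result is a law $\nu_n$ on $\{\pm1\}^{d_n}$ with $d_n\le3.01m$. Since $L=O(\log n)$, this dimension is polynomial. We read seed words from the normalized sums, so Theorem 1 applies. This gives (a).

Suppose that $\Gamma_n$ meets the squared error bound. Predict the display bit by the majority of the sign products of its output triples. A wrong prediction requires squared error at least $m/2$. By Markov's inequality, it has probability below $1/3$. So it suffices to treat a $\mathsf{TC}^0$ predictor $\widehat Y$ with success probability at least $\frac12+\delta$, where $\delta=n^{-1/2}$.

**Step 3: Two distinguishable products.** Draw the seed words exactly uniformly, and then draw a Gaussian seed conditioned on them. By (6), this changes the seed's law by $O(n^{-25})$ in total variation. By Theorem 1(c),
$$\Pr\big(\widehat Y=\chi(\Pi)\big)\ge\tfrac12+\tfrac\delta2.$$

By (13), $\Pi$ is now uniform and independent of the internal words. Put $\psi(\pi)=\Pr(\widehat Y=1\mid\Pi=\pi)$. Since $\chi$ is balanced, there are $\pi_+,\pi_-\in\mathfrak A_5$ with
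$$\psi(\pi_+)-\psi(\pi_-)\ge\delta.$$

**Step 4: The reduction.** Fix a language in $\mathsf{NC}^1$ and an input length $N$. Apply Barrington's theorem with $\gamma=\pi_-^{-1}\pi_+$, choosing $n=\mathrm{poly}(N)$ large enough for the programs of all 59 possible values of $\gamma$. Multiply the first factor on the left by $\pi_-$, and pad with identities. We obtain $g_1,\dots,g_M$, each depending on one input bit, with product $\pi_+$ on accepted inputs and $\pi_-$ otherwise.

Draw the internal words uniformly. Draw $b_1,\dots,b_{M-1}$ uniformly from $\mathfrak A_5$, and put $b_0=e$ and $b_M=t_M^{-1}$. Set
$$u_j=t_{j-1}^{-1}\,b_{j-1}^{-1}\,g_j\,b_j\qquad(1\le j\le M).$$
Then (13) telescopes to $\Pi=g_1\cdots g_M$. Given the internal words, $u_1,\dots,u_{M-1}$ are independent and uniform. So the words are uniform conditioned on this value of $\Pi$.

For each wire and each possible word, draw in advance an independent Gaussian block conditioned on that word. Draw the display seed too. Assemble a seed by selecting the blocks that the words prescribe. On this seed, $\widehat Y=1$ has probability $\psi(\pi_+)$ for accepted inputs and $\psi(\pi_-)$ otherwise.

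Repeat the experiment independently $O(N/\delta^2)$ times, and compare the frequency of $\widehat Y=1$ with the midpoint of these two probabilities. By Hoeffding's inequality, the error on each input is below $2^{-N}$. Hence one choice of all the randomness works for every input.

Fix that choice. Each rounded seed block is now a function of at most one input bit. The whole test consists of parallel copies of $\widehat Y$ and one threshold gate, so the language is in $\mathsf{TC}^0$. ∎

### B.4 Timing: Proposition 1

An Euler step in $\sigma$ is exactly
$$z_{j+1}=z_j+(r_{j+1}-r_j)\,\widehat D(z_j,r_j),$$
except for the last step, which outputs $\widehat D(z_j,r_j)$. Interpolate the iterates linearly in $r$.

Let $\epsilon$ be the mesh, and let $r_*$ be the first grid time at least $n/a_0$. Since $L=O(\log n)$, the dimension, the amplitudes, their inverses and $r_*$ are polynomially bounded. Steps up to $r_*$ have length $\Delta\le\epsilon\,\mathrm{poly}(n)$.

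Assume $\|G\|_\infty\le n$, which fails with probability at most $e^{-n}$. Then $\|z\|\le\mathrm{poly}(n)$ up to $r_*$. Let $p_r$ be the density of $rD+G$. The derivatives of $\widehat D$ and $\log p_r$ of order at most three are polynomially bounded along the path, because they are polynomials in $z$, $r$ and posterior moments of $D$.

**Step 1: Up to $r=n$.** The interpolated path satisfies $|\dot z_i|\le1$. It satisfies (3) up to an additive error $\epsilon\,\mathrm{poly}(n)$, which is at most $n^{-96}$ for large $C_0$. Every differential estimate for program pixels in Steps 1–4 of B.2 tolerates this error. So, with probability $1-O(1/n)$, the path has words $x$ at $r=n$.

**Step 2: Up to $r_*$.** Each full or partial step $z\mapsto z+\Delta\widehat D$ is a diffeomorphism, since $\Delta\|\nabla\widehat D\|<1$ everywhere. By Taylor's theorem,
$$\log p_{r+\Delta}(z+\Delta\widehat D)+\log\det(I+\Delta\nabla\widehat D)-\log p_r(z)=O(\Delta^2\,\mathrm{poly}(n)),$$
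because the continuity equation cancels the first-order term. Summing over the steps shows that, at every $r\le r_*$, the law of the Euler state is within $\epsilon\,\mathrm{poly}(n)+e^{-n}$ of $p_r$ in total variation.

The proof of (4) needs only polynomially many checkpoints before $r_*$. So, for large $C_0$, the following hold with probability $1-O(1/n)$:

- no program sign changes on $[n,r_*]$;
- at $r_*$, every pixel has $|z_i|\ge\rho/2\ge n/2$;
- the sign pattern $s$ at $r_*$ lies in the support of $\mu_A$.

**Step 3: After $r_*$.** All patterns in the support have probabilities within a factor of two of each other. Since $\rho|z_i|\ge n^2/2$ for every pixel, the posterior mass of $s$ is at least $1-e^{-n}$. The next Euler step therefore increases every $|z_i|$ and preserves every sign. By induction this continues to the last step, whose output has sign pattern $s$. That pattern has words $x$ and lies in the support, so every display triple has sign product $(-1)^{x_o}$. ∎
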